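# UNIVERSAL LOADS AND A CONVERGENCE CRITERION FOR HEMIVARIATIONAL INEQUALITIES OF MEMBRANE TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sofonea and Tarzia characterized the sequences which converge to the solution of an elliptic hemivariational inequality. They use a continuity assumption on the Clarke derivative which fails for a membrane on a foundation with potential $|r|$. We ask whether, for the membrane problem, it can be replaced by an assumption on the load alone. We allow scalar, Lipschitz, strongly monotone membrane laws with measurable coefficients, and foundations satisfying the usual growth, relaxed monotonicity and smallness conditions. A load is *universal* if the criterion holds for every such membrane and every spatially homogeneous foundation.

No locally integrable function or measure is universal, but a generic element of $H^{-s}$ is universal for each $0<s\le1$. A centred stationary Gaussian load whose spectral measure integrates $(1+|\theta|^2)^{-1}$ is almost surely universal if its variance is infinite, and almost surely not universal otherwise. For the Laplacian, the criterion holds for all homogeneous foundations exactly when the Green potential of the load agrees with no $C^2$ function on a set of positive measure. For a fixed membrane and a fixed, possibly heterogeneous, foundation, the criterion holds outside a meagre Haar null subset of $H^{-s}$.

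**Keywords.** Hemivariational inequality; Convergence criterion; Elastic membrane; Level set; Gaussian load.

**2020 Mathematics Subject Classification.** 47J20, 49J52, 35J87, 60G60, 74K15.

## 1. Introduction

Contact laws with jumps and softening branches lead to hemivariational inequalities, whose theory is presented in [13]. Their well-posedness in the sense of Tykhonov was first considered in [10]. A well-posedness concept singles out a class of approximating sequences and requires them to converge to the solution. When this class contains every sequence converging to the solution, one obtains a convergence criterion.

A criterion for variational inequalities was proved in [8]. It involves the values of a convex potential. Sofonea and Tarzia [14] obtained one which involves the Clarke derivative $j^0$, for the following problem in a reflexive Banach space $V$.

**Problem $\mathscr P$.** *Find $u$ such that*
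$$u\in K,\qquad \langle Au,v-u\rangle+j^0(u;v-u)\ge\langle f,v-u\rangle\quad\forall\,v\in K. \tag{1.1}$$

Their class $\mathscr T_1$ consists of the sequences $\{u_n\}\subset V$ such that $\operatorname{dist}(u_n,K)\to0$ and, for some $0\le\varepsilon_n\to0$,
$$\langle Au_n-f,v-u_n\rangle+j^0(u_n;v-u_n)+\varepsilon_n(1+\|v-u_n\|_V)\ge0\quad\forall\,v\in K. \tag{1.2}$$
We say that *the criterion holds* if $\mathscr T_1$ equals the class $\mathscr T_{\mathscr P}$ of all sequences converging to $u$. This equality is proved in [14, Theorem 4.1] under assumptions which include
$$j^0(u_1;v)-j^0(u_2;v)\le d_j(\|u_1-u_2\|_V)\|v\|_V,\qquad d_j(0+)=0. \tag{1.3}$$
Weakening these assumptions is proposed there as a problem.

The application in [14] is a membrane on a foundation, with $j(v)=\int_\Omega q(v)\,dx$. Here (1.3) is a serious restriction: for $q(r)=|r|$ we have $j^0(0;v)-j^0(-tv;v)=2\int_\Omega|v|\,dx$ for all $t>0$. We therefore ask the following question.

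*Are there loads $f$ for which the criterion holds whatever the membrane and the law of the foundation may be?*

For spatially homogeneous foundations the answer is yes, and such loads must be irregular. One example is $\sum_{n\ge0}\cos(2^nx_1)$. In the plane, almost every realization of the massive Gaussian free field is another. The mechanism is that a sufficiently irregular load prevents the membrane from being flat on a set of positive measure.

The closest results on level sets that we know are [1, 2]. They concern functions whose Laplacian is a measure and rest on singular integrals. We use [1] for the Laplacian. For nonlinear operators with measurable coefficients second derivatives are not available, and we argue by energy estimates. The outcome, Corollary 4.1, gives one class of right-hand sides which forces null level sets for all these operators at once. The principle that generic irregular forcing improves an equation is known for ordinary differential equations [7], and the relation between irregularity and level sets of random fields is surveyed in [9].

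Section 2 fixes the setting. In Section 3 we characterize the loads which are universal for a given membrane and treat heterogeneous foundations. Section 4 contains a sufficient condition involving only the load. In Section 5 we verify it for lacunary, generic and Gaussian loads.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain. We take $V=H_0^1(\Omega)$ with $\|v\|_V=\|\nabla v\|_{L^2}$, and $c_0$ is a constant such that $\|v\|_{L^2}\le c_0\|v\|_V$. A *load* is an element of $V^*$. A *measure* is a locally finite signed Radon measure, and $|E|$ is the Lebesgue measure of a set $E$.

**Membranes and foundations.** A *membrane* is a function $a:\Omega\times\mathbb R^d\to\mathbb R^d$, measurable in $x$, such that $a(x,0)=0$ and, for some $0<\mu\le\Lambda$,
$$|a(x,\zeta)-a(x,\zeta')|\le\Lambda|\zeta-\zeta'|,\qquad (a(x,\zeta)-a(x,\zeta'))\cdot(\zeta-\zeta')\ge\mu|\zeta-\zeta'|^2. \tag{2.1}$$

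A *foundation* for this membrane is a pair $(q,g)$. Here $g:\Omega\to(0,+\infty]$ is measurable, $q:\Omega\times\mathbb R\to\mathbb R$ is measurable in $x$, and
$$\begin{cases} r\mapsto q(x,r)+\frac{L_q}{2}r^2\ \text{ is convex, with } 0\le c_0^2L_q<\mu,\\ q(\cdot,0)\in L^1(\Omega),\qquad |q'_\pm(x,r)|\le c_q(1+|r|),\end{cases} \tag{2.2}$$
where $q'_\pm$ are the one-sided derivatives in $r$. A *kink* of $q(x,\cdot)$ is a point where $q'_-<q'_+$. For each $x$ there are at most countably many kinks. The foundation is *homogeneous* if $q$ and $g$ do not depend on $x$.

We consider Problem $\mathscr P$ with
$$Av=-\operatorname{div}a(\cdot,\nabla v),\qquad j(v)=\int_\Omega q(x,v)\,dx,\qquad K=\{v\in V: v\le g\text{ a.e.}\}.$$
The model of [14, Section 5] corresponds to $d=2$, $a(x,\zeta)=\mu\zeta$ and constant $g$.

**Definition 2.1.** A load is *$a$-universal* if the criterion holds for the membrane $a$ and every homogeneous foundation. It is *universal* if it is $a$-universal for every membrane $a$.

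**Solvability.** The function $j$ is the sum of a continuous convex function and a smooth one. Hence $j^0$ is its ordinary directional derivative, and $\partial j(v)$ consists of the $\xi\in L^2(\Omega)$ with $q'_-(\cdot,v)\le\xi\le q'_+(\cdot,v)$.

By [14, Theorems 2.1 and 3.1], Problem $\mathscr P$ has a unique solution $u=u(f)$, and $\mathscr T_1\subset\mathscr T_{\mathscr P}$. The weak upper semicontinuity of $j^0$ required there follows from the compact embedding $V\subset L^2(\Omega)$ and Fatou's lemma. Thus the criterion holds exactly when every sequence converging to $u$ satisfies (1.2).

The solution minimizes the continuous convex function $v\mapsto\langle Au-f,v-u\rangle+j^0(u;v-u)$ on $K$. The subdifferential sum rule gives $\xi\in\partial j(u)$ and $\nu\in V^*$ such that
$$Au+\xi+\nu=f,\qquad \langle\nu,v-u\rangle\le0\quad\forall\,v\in K. \tag{2.3}$$
Taking $v=u-\phi$ shows that $\langle\nu,\phi\rangle\ge0$ for $0\le\phi\in V$. So $\nu$ is a nonnegative measure, and $\nu=0$ if $g\equiv+\infty$. Subtracting two copies of (2.3) gives
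$$(\mu-c_0^2L_q)\|u(f_1)-u(f_2)\|_V\le\|f_1-f_2\|_{V^*}. \tag{2.4}$$

**Two known results.** We shall use the following facts.

**Proposition 2.1** (Alberti, Bianchini and Crippa [1, Section 4]). *If $\omega\subset\mathbb R^d$ is open, $y\in L^1_{\rm loc}(\omega)$ and $\Delta y$ is a measure, then $y$ has the Lusin property of class $C^2$. In particular, there are $\varphi_n\in C^2(\mathbb R^d)$, $n\in\mathbb N$, such that the sets $\{y=\varphi_n\}$ cover almost all of $\omega$.*

**Proposition 2.2** (Carbery and Wright [4]). *There is an absolute constant $C$ such that every nonzero polynomial $P$ of degree at most two in finitely many independent standard normal variables satisfies $\mathbb P(|P|\le\tau\,\mathbb E|P|)\le C\sqrt\tau$ for all $\tau>0$.*

## 3. Characterization Results

Given a membrane $a$ and a load $f$, consider the following statements.

$(U_1)$ The load $f$ is $a$-universal.

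$(U_2)$ For some constant $g\in(0,+\infty]$, the criterion holds for the foundations $(M|r|,g)$ with $M$ in an unbounded subset of $(0,\infty)$.

$(U_3)$ If $\omega\subset\Omega$ is open, $w\in H^1(\omega)$ and $f+\operatorname{div}a(\cdot,\nabla w)$ is a measure in $\omega$, then $w\ne0$ a.e. in $\omega$.

$(U_4)$ The solution $z\in V$ of $-\Delta z=f$ satisfies $|\{z=\varphi\}|=0$ for every $\varphi\in C^2(\mathbb R^d)$.

**Theorem 3.1.** *The statements $(U_1)$, $(U_2)$ and $(U_3)$ are equivalent. If $a(x,\zeta)=\mu\zeta$, they are also equivalent to $(U_4)$.*

We prepare the proof with three lemmas.

**Lemma 3.1.** *For any foundation, the criterion holds if $u(x)$ is not a kink of $q(x,\cdot)$ for a.e. $x$.*

*Proof.* Let $u_n\to u$ in $V$ and put $\xi_n=q'_+(\cdot,u_n)\in\partial j(u_n)$. For a.e. $x$, the function $q'_+(x,\cdot)$ is continuous at $u(x)$, with value $\xi(x)$. Passing to a.e. convergent subsequences and using the growth bound, we obtain $\xi_n\to\xi$ in $L^2(\Omega)$. Hence $\rho_n=Au_n+\xi_n-Au-\xi\to0$ in $V^*$. For $v\in K$, (2.3) gives
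$$\begin{aligned}\langle Au_n-f,v-u_n\rangle+j^0(u_n;v-u_n)&\ge\langle\rho_n-\nu,v-u_n\rangle\\&\ge-\|\rho_n\|_{V^*}\|v-u_n\|_V-\|\nu\|_{V^*}\|u-u_n\|_V.\end{aligned}$$
This proves (1.2). □

**Lemma 3.2.** *Let $q(r)=M|r|$ with $M>0$, and let $g$ be constant. If $|\{u=0\}|>0$, the criterion fails.*

*Proof.* Put $\gamma=\min\{1,g\}$ and $\phi=\eta(\gamma-|u|)^+$, where $\eta\in C_c^\infty(\Omega)$, $0\le\eta\le1$ and $\int_{\{u=0\}}\eta>0$. Then $u\pm\phi\in K$.

Suppose that the criterion holds. Apply (1.2) to $u_n=u\mp\phi/n$ with $v=u\pm\phi$. On $\{u=0\}$, the derivative of $q$ at $u_n$ in the direction $\pm\phi$ is $-M\phi$. Dominated convergence therefore gives
$$\pm\Big(\langle Au-f,\phi\rangle+M\int_{\{u\ne0\}}\phi\operatorname{sgn}u\Big)-M\int_{\{u=0\}}\phi\ge0.$$
Adding the two inequalities gives a contradiction. □

The next lemma is a dead core result in the spirit of Brezis [3]. Its proof uses the test functions behind Kato's inequality [12].

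**Lemma 3.3.** *Suppose that $(U_3)$ fails, and let $g$ be constant. Then, for all large $M$, the solution corresponding to $(M|r|,g)$ vanishes on a set of positive measure.*

*Proof.* There are $\omega$ and $w\in H^1(\omega)$ such that $m=f+\operatorname{div}a(\cdot,\nabla w)$ is a measure in $\omega$ and $E=\{w=0\}$ has positive measure. Near a density point of $E$, choose $\eta\in C_c^\infty(\omega)$ with $0\le\eta\le1$ and
$$\delta:=\int_E\eta-\int_{\omega\setminus E}\eta>0.$$
Below, $C$ does not depend on $M$.

Let $\gamma=\min\{1,g\}$. Since $\gamma\eta\in K$, we have $0\le\gamma\langle\nu,\eta\rangle\le\langle\nu,u\rangle$. Testing the equation in (2.3) with $u$ and using $\xi u\ge0$, we get $\mu\|u\|_V^2+\langle\nu,u\rangle\le\langle f,u\rangle$. Thus
$$\|u\|_V+\langle\nu,\eta\rangle\le C. \tag{3.1}$$

Put $y=u-w$ and $F=a(\cdot,\nabla u)-a(\cdot,\nabla w)$. In $\omega$ we have
$$-\operatorname{div}F+\xi+\nu=m,\qquad F\cdot\nabla y\ge0.$$
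Test this equation with $\phi_\epsilon=\eta\,y/\sqrt{y^2+\epsilon^2}$, and note that $|\phi_\epsilon|\le\eta$. Mollifying $\phi_\epsilon$ shows that $\langle m,\phi_\epsilon\rangle\le|m|(\omega')$, where $\omega'\Subset\omega$ is a fixed neighbourhood of $\operatorname{supp}\eta$. Since $t\mapsto t/\sqrt{t^2+\epsilon^2}$ is increasing, (3.1) yields
$$\int_\omega\xi\phi_\epsilon\le|m|(\omega')+\langle\nu,\eta\rangle+\int_\omega|F||\nabla\eta|\le C.$$
Letting $\epsilon\to0$, we find $\int_\omega\eta\,\xi\operatorname{sgn}y\le C$.

If $u\ne0$ a.e., then $\xi\operatorname{sgn}y=M$ a.e. on $E$, because $y=u$ there. Elsewhere $\xi\operatorname{sgn}y\ge-M$. Hence $M\delta\le C$, which is false for large $M$. □

*Proof of Theorem 3.1.* Clearly $(U_1)$ implies $(U_2)$. By Lemmas 3.2 and 3.3, $(U_2)$ implies $(U_3)$.

Assume $(U_3)$ and take a homogeneous foundation. By (2.3), $f+\operatorname{div}a(\cdot,\nabla u)=\xi+\nu$ is a measure. Taking $w=u-t$ gives $|\{u=t\}|=0$ for all $t\in\mathbb R$. Since $q$ has at most countably many kinks, Lemma 3.1 gives $(U_1)$.

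Finally, let $a(x,\zeta)=\mu\zeta$, so that $f+\operatorname{div}a(\cdot,\nabla w)=-\Delta(z-\mu w)$. Applying $(U_3)$ to $w=(z-\varphi)/\mu$ gives $(U_4)$. Conversely, let $w$ be as in the hypothesis of $(U_3)$. By Proposition 2.1, countably many sets $\{z-\mu w=\varphi_n\}$ cover almost all of $\omega$. Hence $\{w=0\}\subset\bigcup_n\{z=\varphi_n\}$ up to a null set, and $(U_4)$ implies $(U_3)$. □

**Corollary 3.1.** a) *A load which is a measure on some nonempty open set is not $a$-universal for any membrane $a$.*

b) *Adding a measure belonging to $V^*$ preserves $a$-universality.*

c) *Nonzero multiples of a universal load are universal.*

*Proof.* We use $(U_3)$. For a), take $w=0$. Part b) is immediate. For c), observe that $t^{-1}a(x,t\zeta)$ is a membrane whenever $t\ne0$. □

The restriction to homogeneous foundations in Definition 2.1 cannot be dropped.

**Example 3.1.** Given any $a$ and $f$, let $z\in V$ solve $Az=f$. Take $q(x,r)=|r-z(x)|$ and $g=+\infty$, so that $u=z$. Let $0\ne\phi\in V$, $u_n=z-\phi/n$ and $v=z+\phi$. The left-hand side of (1.2) tends to $-\int_\Omega|\phi|$, so the criterion fails.

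Nevertheless, universal loads control every fixed foundation in the following sense.

**Theorem 3.2.** *Fix a membrane and a foundation, not necessarily homogeneous. There is an $F_\sigma$ set $\mathcal N\subset V^*$ which contains all loads for which the criterion fails and has the following properties for every $f\in V^*$.*

a) *If $h$ is universal, then $f+th\in\mathcal N$ for at most countably many $t\in\mathbb R$.*

b) *If $W,W'$ are independent, identically distributed random loads and $W-W'$ is almost surely universal, then $f+W\notin\mathcal N$ almost surely.*

*Proof. Step i) The set $\mathcal N$.* Put $\widetilde q(x,r)=q(x,r)+\frac{L_q+1}{2}r^2$. For $\rho\in\mathbb Q$, let $\psi_\rho(x)$ be the unique minimizer of $r\mapsto\widetilde q(x,r)-\rho r$. It is measurable, since $\{\psi_\rho\le t\}=\{\widetilde q'_+(\cdot,t)\ge\rho\}$. At a kink the subdifferential of $\widetilde q(x,\cdot)$ contains a rational number. Hence every kink of $q(x,\cdot)$ is one of the points $\psi_\rho(x)$. Define
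$$E_\rho(f)=\{u(f)=\psi_\rho\},\qquad \mathcal N=\bigcup_{\rho\in\mathbb Q,\ n\ge1}\{f:|E_\rho(f)|\ge1/n\}.$$
The sets in this union are closed, by (2.4), a.e. convergence of subsequences and Fatou's lemma. By Lemma 3.1, the criterion holds outside $\mathcal N$.

*Step ii) Separation of solutions.* Let $f_1-f_2$ be universal and put $u_i=u(f_i)$. The function
$$\widetilde a(x,\zeta)=a(x,\nabla u_2(x)+\zeta)-a(x,\nabla u_2(x))$$
is a membrane. By (2.3),
$$f_1-f_2+\operatorname{div}\widetilde a(\cdot,\nabla(u_1-u_2))=\xi_1+\nu_1-\xi_2-\nu_2$$
is a measure. Theorem 3.1 gives $u_1\ne u_2$ a.e. Therefore
$$|E_\rho(f_1)\cap E_\rho(f_2)|=0\qquad\forall\,\rho\in\mathbb Q. \tag{3.2}$$

*Step iii) Conclusion.* For fixed $\rho$, the sets $E_\rho(f+th)$, $t\in\mathbb R$, are pairwise disjoint up to null sets, by (3.2) and Corollary 3.1 c). At most countably many of them have positive measure. This proves a).

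For b), choose a jointly measurable version of $u(f+W)$ and put $\pi_\rho(x)=\mathbb P(x\in E_\rho(f+W))$. Independence and (3.2) give
$$\int_\Omega\pi_\rho^2\,dx=\mathbb E\,|E_\rho(f+W)\cap E_\rho(f+W')|=0.$$
Thus $\mathbb E|E_\rho(f+W)|=0$ for every $\rho$. □

## 4. A Sufficient Condition for Universality

We now give a condition which does not refer to any membrane. Let $B$ be the unit ball. For a distribution $h$ on $B$ and $p\in\{2,4\}$, put
$$\|h\|_{(p)}=\sup\{\langle h,\phi\rangle:\phi\in C_c^\infty(B),\ \|\nabla\phi\|_{L^p(B)}\le1\}.$$
Then $\|h\|_{(4)}\le C\|h\|_{(2)}$.

For $x\in\Omega$, let $k(x)$ be the least integer $k\ge0$ with $2^{-k}<\operatorname{dist}(x,\partial\Omega)$. Given a load $f$ and $k\ge k(x)$, let $f_{x,k}$ be the distribution $y\mapsto f(x+2^{-k}y)$ on $B$, and set
$$H_k=\|f_{x,k}\|_{(2)},\qquad N_k=\|f_{x,k}\|_{(4)},\qquad H_k^*=\sum_{i=k(x)}^k2^{i-k}H_i.$$
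For fixed $x$, these are continuous seminorms of $f\in V^*$. They are Borel functions of $(f,x)$, since $H_k$ and $N_k$ are suprema of continuous functions.

**Definition 4.1.** The load $f$ is *rough at $x$* if, along some sequence of indices $k\to\infty$, we have $N_k\to\infty$ and $H_k^*/N_k$ remains bounded. It is *rough* if it is rough at a.e. $x\in\Omega$.

The first requirement says that the magnified loads are unbounded. The second is a reverse Hölder inequality: their size is not due to a small part of the ball.

**Theorem 4.1.** *Every rough load is universal.*

Step ii) below adapts a device used by de Figueiredo and Gossez [6] for unique continuation, namely combining the Caccioppoli and Sobolev inequalities at a density point of the zero set.

*Proof.* Let $f$ be rough and let $a$ be a membrane. We verify $(U_2)$ with $g=+\infty$. By Lemma 3.1, it suffices to show that $u\ne0$ a.e. whenever
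$$u\in V,\qquad-\operatorname{div}a(\cdot,\nabla u)=f-\xi,\qquad|\xi|\le M.$$
Suppose this is false. Choose a density point $x$ of $\{u=0\}$ at which $f$ is rough. For $y\in B$, define
$$u_k(y)=4^ku(x+2^{-k}y),\qquad F_k(y)=2^k\,a\big(x+2^{-k}y,\nabla u(x+2^{-k}y)\big).$$
Then, with $\xi_k(y)=\xi(x+2^{-k}y)$,
$$-\operatorname{div}F_k=f_{x,k}-\xi_k,\qquad|F_k|\le\Lambda|\nabla u_k|,\qquad F_k\cdot\nabla u_k\ge\mu|\nabla u_k|^2. \tag{4.1}$$
Put $e_k=\|\nabla u_k\|_{L^2(B)}$ and $\delta_k=|\{y\in B:u_k(y)\ne0\}|$, so that $\delta_k\to0$. The constants below do not depend on $k$.

*Step i) A bound for the load.* The gradient of $u_k$ vanishes a.e. on $\{u_k=0\}$, and hence so does $F_k$. Testing (4.1) with $\phi\in C_c^\infty(B)$ and using Hölder's inequality, we obtain
$$N_k\le\Lambda\,\delta_k^{1/4}e_k+C. \tag{4.2}$$

*Step ii) A bound for the energy.* For large $k$, the function $u_k$ vanishes on at least half of $B$. The Sobolev–Poincaré inequality then gives $\|u_k\|_{L^{2d/(d-1)}(B)}\le Ce_k$. By Hölder's inequality,
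$$Y:=\|u_k\|_{L^2(B)}\le C\delta_k^{1/(2d)}e_k. \tag{4.3}$$

Fix $\eta\in C_c^\infty(B)$ with $0\le\eta\le1$ and $\eta=1$ on $\frac12B$. Put $X=\|\eta\nabla u_k\|_{L^2(B)}$. Testing (4.1) with $\eta^2u_k$ gives
$$\mu X^2\le CXY+(H_k+C)(X+CY).$$
Thus $X\le C(Y+H_k+1)$. Since $u_{k+1}(y)=4u_k(y/2)$, we also have $e_{k+1}\le2^{1+d/2}X$. In view of (4.3), there is $k_1$ such that
$$e_{k+1}\le\tfrac12e_k+C(1+H_k)\qquad\forall\,k\ge k_1.$$
Iteration yields
$$e_k\le e_{k_1}+C\sum_{i=k_1}^{k-1}2^{i+1-k}(1+H_i)\le C(1+H_k^*). \tag{4.4}$$

*Step iii) Conclusion.* By (4.2) and (4.4),
$$N_k\le C\delta_k^{1/4}(1+H_k^*)+C.$$
Divide by $N_k$ and let $k\to\infty$ along the sequence in Definition 4.1. We obtain $1\le0$, a contradiction. □

Theorems 3.1 and 4.1 together give a statement about elliptic equations, with no sign or size condition on the measure.

**Corollary 4.1.** *Let $f$ be rough, let $a$ be a membrane and let $m$ be a measure on an open set $\omega\subset\Omega$. If $w\in H^1(\omega)$ solves $-\operatorname{div}a(\cdot,\nabla w)=f+m$, then every level set of $w$ has Lebesgue measure zero.*

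## 5. Examples

For $0<s\le1$, let $H^{-s}(\Omega)$ be the space of restrictions to $\Omega$ of elements of $H^{-s}(\mathbb R^d)$, with the quotient norm. It embeds continuously in $V^*$, and $L^\infty(\Omega)$ is dense in it.

**Example 5.1.** Let
$$h(x)=\sum_{n\ge0}\cos(2^nx_1).$$
The $n$-th term has norm $O(2^{-ns})$ in $H^{-s}(\Omega)$, so $h$ belongs to all these spaces. We show that $f=f_0+th$ is rough for every $f_0\in L^\infty(\Omega)$ and $t\ne0$.

Put $S_k=\sum_{n\le k}\cos(2^nx_1)$. We have
$$h_{x,k}(y)=\sum_{n\ge0}\cos(2^nx_1+2^{n-k}y_1).$$
On $B$, the sum over $n\le k$ differs from the constant $S_k$ by at most $2$. The sum over $n>k$ is the $y_1$-derivative of a function bounded by $1$. With $\kappa_p=\|1\|_{(p)}$, it follows that
$$H_k\le\kappa_2|tS_k|+C,\qquad N_k\ge\kappa_4|tS_k|-C.$$
Since $|S_i|\le|S_k|+k-i$ for $i\le k$, we also have $H_k^*\le2\kappa_2|tS_k|+C$.

For a.e. $x_1$, the binary expansion of $x_1/2\pi$ modulo $1$ contains arbitrarily long runs of zeros. The sequence $\cos(2^nx_1)$ then has arbitrarily long runs of terms greater than $1/2$, so $\{S_k\}$ is unbounded. Hence, for a.e. $x$, there is a sequence of indices along which
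$$N_k\to\infty,\qquad H_k^*<\kappa N_k,\qquad\text{where }\kappa=3\kappa_2/\kappa_4. \tag{5.1}$$
The constant $\kappa$ depends only on $d$.

A Borel subset of a separable Banach space is *Haar null* if some Borel probability measure vanishes on all its translates [5, 11].

**Theorem 5.1.** *Let $0<s\le1$.*

a) *The universal loads contain a dense $G_\delta$ subset of $H^{-s}(\Omega)$.*

b) *For any fixed membrane and foundation, the criterion holds for all $f\in H^{-s}(\Omega)$ outside a meagre Haar null set.*

*Proof.* a) Let $G_n(f)$ be the set of $x\in\Omega$ such that $N_k>n$ and $H_k^*<\kappa N_k$ for some $k\ge\max\{n,k(x)\}$. For fixed $x$, the condition $x\in G_n(f)$ is open in $f$. By Fatou's lemma,
$$O_n=\{f\in H^{-s}(\Omega):|G_n(f)|>|\Omega|-1/n\}$$
is open. It is dense by (5.1). The sets $G_n(f)$ decrease with $n$. Hence, if $f\in\bigcap_nO_n$, their intersection has full measure. Such an $f$ is rough, and Theorem 4.1 applies.

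b) The load $h$ of Example 5.1 is universal. By Theorem 3.2 a), the $F_\sigma$ set $\mathcal N\cap H^{-s}(\Omega)$ meets each line parallel to $h$ in an at most countable set. It therefore has empty interior and is meagre. The uniform probability on $\{th:0\le t\le1\}$ vanishes on all its translates. □

We turn to random loads. Let $W$ be a centred stationary Gaussian tempered distribution on $\mathbb R^d$ with spectral measure $\sigma$. This means that
$$\mathbb E\langle W,\phi\rangle^2=\int|\widehat\phi|^2\,d\sigma,\qquad\widehat\phi(\theta)=\int e^{-i\theta\cdot x}\phi(x)\,dx.$$
Its *variance* is $\sigma(\mathbb R^d)\in[0,\infty]$. We assume that
$$\int_{\mathbb R^d}\frac{d\sigma(\theta)}{1+|\theta|^2}<\infty. \tag{5.2}$$
A stationary Gaussian distribution of finite variance is represented by a measurable Gaussian field with that variance at each point. By (5.2), this applies to $(1-\Delta)^{-1}W$ and its first derivatives. So the restriction of $W$ to $\Omega$ is almost surely a load.

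**Theorem 5.2.** *Assume (5.2).*

a) *If $\sigma(\mathbb R^d)<\infty$, then almost surely $W$ is not $a$-universal for any membrane $a$.*

b) *If $\sigma(\mathbb R^d)=\infty$, then almost surely $W$ is universal. Moreover, for any fixed membrane, foundation and $f\in V^*$, the criterion holds almost surely for the load $f+W$.*

*Proof.* In case a), $W\in L^2(\Omega)$ almost surely, and Corollary 3.1 a) applies. For b), fix $x\in\Omega$ and compute $H_k,N_k,H_k^*$ for the load $W$. The constants below depend only on $d$.

*Step i) Upper bounds.* Put
$$s_k^2=\int_{\mathbb R^d}\frac{d\sigma(\theta)}{1+4^{-k}|\theta|^2}.$$
These numbers are finite and tend monotonically to infinity. Regard $W_{x,k}$ as a distribution on $\mathbb R^d$. Its spectral measure is the image of $\sigma$ under $\theta\mapsto2^{-k}\theta$. Let $Z=(1-\Delta)^{-1}W_{x,k}$. Then $Z$ and $\nabla Z$ are stationary Gaussian fields, and
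$$\mathbb E\big(Z(y)^2+|\nabla Z(y)|^2\big)=s_k^2.$$
Gaussian moment bounds give $\mathbb E\|Z\|_{W^{1,4}(B)}\le Cs_k$. Since $W_{x,k}=Z-\Delta Z$, we have $H_k\le C\|Z\|_{H^1(B)}$. Using the monotonicity of $s_k$, we obtain
$$\mathbb E\|Z\|_{W^{1,4}(B)}+\mathbb EH_k^*\le Cs_k. \tag{5.3}$$

*Step ii) A lower bound.* Fix $\eta\in C_c^\infty(B)$ with $\int\eta=1$, and let
$$Q=\langle W_{x,k},\eta Z\rangle=\int_B\eta\,(Z^2+|\nabla Z|^2)-\frac12\int_BZ^2\Delta\eta.$$
By stationarity the last integral has mean zero, so $\mathbb EQ=s_k^2$. Since $\eta Z\in W_0^{1,4}(B)$,
$$|Q|\le CN_k\|Z\|_{W^{1,4}(B)}. \tag{5.4}$$

The variable $Q$ is a continuous quadratic form of the Gaussian vector $Z\in H^1(B)$. Truncating the Karhunen–Loève expansion of $Z$ shows that $Q$ is the $L^1$ limit of quadratic polynomials in finitely many independent standard normal variables. Proposition 2.2 and $\mathbb E|Q|\ge s_k^2$ give
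$$\mathbb P\big(|Q|<T^{-2}s_k^2\big)\le C/T\qquad\forall\,T\ge1. \tag{5.5}$$

*Step iii) Roughness.* By (5.3), (5.5) and Markov's inequality, the event
$$D_k=\big\{|Q|\ge T^{-2}s_k^2,\quad\|Z\|_{W^{1,4}(B)}\le Ts_k,\quad H_k^*\le Ts_k\big\}$$
has probability at least $1-C/T$. On $D_k$, (5.4) gives
$$N_k\ge\frac{s_k}{CT^3},\qquad H_k^*\le CT^4N_k.$$
By Fatou's lemma, infinitely many $D_k$ occur with probability at least $1-C/T$. In that case $W$ is rough at $x$. Letting $T\to\infty$, we see that $W$ is almost surely rough at $x$. By Fubini's theorem it is almost surely rough, and Theorem 4.1 shows that it is universal.

Finally, if $W'$ is an independent copy of $W$, then $W-W'$ has spectral measure $2\sigma$ and is almost surely universal. The last assertion follows from Theorem 3.2 b). □

For instance, let $d=2$ and $d\sigma=(1+|\theta|^2)^{-\beta}d\theta$ with $\beta>0$. The load is almost surely universal exactly when $\beta\le1$. The borderline case $\beta=1$ is the massive Gaussian free field.

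In mechanical terms, a membrane under a universal load stays at no fixed height on a set of positive area. On a homogeneous foundation, the multivalued contact law then reduces almost everywhere to an equation, and the contact set with the rigid base has area zero.

Two limitations should be noted. Roughness has only been shown to be sufficient for universality. Also, the results concern scalar problems with a distributed reaction, and do not cover elastic systems or contact on the boundary.
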